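# THE LEAST TRIMMED SQUARES

Claude

*Autonomous unpublished manuscript*

## A necessary and sufficient condition for consistency with fixed regressors and symmetric unimodal errors

We study the least trimmed squares estimator in linear regression with nonrandom regressors. The errors are i.i.d. with a symmetric unimodal density which is not constant on the retained range, and the trimmed fraction has a limit in $(0,1)$. For a design sequence of full rank, the estimator is weakly consistent if and only if the smallest eigenvalue of $X^{\mathrm T}X$ tends to infinity. No moments, smoothness or compactness are needed. If the parameter set is compact and the regressors are bounded, the same condition characterizes strong consistency. Examples show that neither of these two restrictions can simply be omitted. The proofs rest on a finite-sample bound valid for every design and dimension.

*Keywords:* robust regression, least trimmed squares, weak and strong consistency, fixed design

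*AMS Subject Classification:* 62J05, 62F35, 62F12

## INTRODUCTION AND NOTATIONS

For the ordinary least squares with nonrandom regressors and i.i.d. centered errors of finite positive variance, consistency is well understood. The estimator is consistent, weakly or strongly, exactly when the smallest eigenvalue of $X^{\mathrm T}X$ diverges (Drygas [8], Lai, Robbins and Wei [10]). Chen, Hu and Ying [2] obtained a parallel sufficiency result for quasi-likelihood estimators.

Less is known about *the least trimmed squares* (LTS) of Rousseeuw [13], whose objective function is not convex. Víšek [16] proved weak consistency on a compact parameter set. He assumed a smooth, symmetric, strictly unimodal error density, fourth moments of errors and regressors, and convergence of $n^{-1}X^{\mathrm T}X$ to a regular matrix. He also assumed that the empirical distributions of the projections of the design converge uniformly at the rate $n^{-1/2}$.

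Later work treats dependent data in nonlinear models (Čížek [3]), heteroscedastic errors (Víšek [17]), strong consistency for i.i.d. observations (Zuo [18]) and contamination (Berenguer-Rico and Nielsen [1]). For related estimators, Johansen and Nielsen [9] proved boundedness under a condition on the frequency of small regressors. Davies [7] and Smucler [14] treated fixed designs of growing dimension for S- and MM-estimators. Their consistency conditions ask that a positive fraction of the observations be informative in every direction. This fails, for instance, for a dummy variable which equals one on a sparse infinite set. We know of no earlier result giving the exact design condition for LTS.

We find this condition, staying with the linear model and i.i.d. errors:

$$Y_i=x_i^{\mathrm T}\beta^0+e_i,\qquad i=1,2,\dots,\qquad x_i,\beta^0\in R^p .$$

**Definition 1.** Let $\mathcal K$ be either $R^p$ or a compact set with $\beta^0$ in its interior, and let $1\le h_n\le n$. The LTS estimator $\hat\beta_n$ is any measurable minimizer over $\beta\in\mathcal K$ of the sum of the $h_n$ smallest of the numbers $(Y_i-x_i^{\mathrm T}\beta)^2$, $i\le n$.

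A minimizer exists also for $\mathcal K=R^p$, because the objective is a minimum of finitely many least squares criteria.

**Assumptions $\mathcal E$**

*The vectors $x_i$ are nonrandom and $h_n/n\to1-\alpha$, where $\alpha\in(0,1)$. The errors $e_i$ are i.i.d. with distribution function $F$ and an even density $f$ which is nonincreasing on $(0,\infty)$. If $u$ is given by $P(|e_1|\le u)=1-\alpha$, then $f$ is not constant on $(0,u)$.*

**Remark 1.** These assumptions follow from either set of assumptions in [16]. They allow Cauchy errors, unbounded or discontinuous densities, and bounded supports.

We use $b=\beta-\beta^0$ as the parameter and put $b_n=\hat\beta_n-\beta^0$. For a finite index set $A$ let

$$\|b\|_A^2=\sum_{i\in A}(x_i^{\mathrm T}b)^2,\qquad D_A(b)=\sum_{i\in A}\min\{(x_i^{\mathrm T}b)^2,1\}.$$

The subscript $n$ stands for $A=\{1,\dots,n\}$, and $(m,n]$ stands for $\{m+1,\dots,n\}$. The function $D_A^{1/2}$ is subadditive. Let $\lambda_n$ be the smallest eigenvalue of $S_n=\sum_{i\le n}x_ix_i^{\mathrm T}$, and put

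$$d_n=\min_{\|v\|=1}D_n(v),\qquad B_n=\max\{1,\|x_1\|,\dots,\|x_n\|\}.$$

Directly from the definitions,

$$D_n(b)\ge d_n\min\{\|b\|^2,1\},\qquad \lambda_n/B_n^2\le d_n\le\lambda_n. \tag{1}$$

Under Assumptions $\mathcal E$ we prove the following.

- For every design, $D_n(b_n)=\mathcal O_p(p)$, with an exponential tail (Theorem 1).
- For a full-rank design sequence, $\hat\beta_n$ is weakly consistent if and only if $\lambda_n\to\infty$ (Theorem 2).
- It is strongly consistent if $\log n=o(d_n)$, or if $\mathcal K$ is compact, $\lambda_n\to\infty$ and $\log B_n=o(d_n)$ (Theorem 3).
- Unlike for the least squares, $\lambda_n\to\infty$ alone does not imply strong consistency (Theorem 4).

The letter $C$ denotes constants which may change from line to line. Unless stated otherwise, they depend only on $f$ and $\{h_n\}$. Auxiliary symbols are local to the proof in which they appear. Three technical lemmas are proved in the Appendix.

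## CONSISTENCY OF LEAST TRIMMED SQUARES

Let $c_n(b)$ be the $h_n$th smallest of the numbers $|e_i-x_i^{\mathrm T}b|$, $i\le n$. Put

$$\rho_c(y)=\min\{y^2,c^2\},\qquad G_A^c(b)=\sum_{i\in A}\left[\rho_c(e_i-x_i^{\mathrm T}b)-\rho_c(e_i)\right],$$

and let $Z_A^c(b)=G_A^c(b)-\mathsf EG_A^c(b)$. We first remove the order statistics from the problem. The identity used is the familiar variational formula for a sum of order statistics, see e.g. [12].

**Assertion 1.** If $\beta^0+b'\in\mathcal K$ and $c=c_n(b')$, then $G_n^c(b_n)\le G_n^c(b')$.

*Proof.* Let $L_n(b)$ be the LTS objective at $\beta^0+b$. For all $b$ and $c$,

$$\sum_{i\le n}\rho_c(e_i-x_i^{\mathrm T}b)\le L_n(b)+(n-h_n)c^2,$$

with equality for $c=c_n(b)$. Use the inequality at $b_n$, the equality at $b'$, and $L_n(b_n)\le L_n(b')$. □

**Assertion 2.** For a sequence $\{x_i\}_{i=1}^\infty$ in $R^p$ the following are equivalent: (a) $d_n\to\infty$; (b) $\lambda_n\to\infty$; (c) $\sum_{i=1}^\infty(x_i^{\mathrm T}v)^2=\infty$ for every $v\ne0$.

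*Proof.* By (1), (a) implies (b), and (b) clearly implies (c). Under (c), $D_n(v)\uparrow\infty$ for each $v\neq0$. For any $y$, the compact sets $\{v:\|v\|=1,\ D_n(v)\le y\}$ decrease and have empty intersection. Hence one of them is empty, which gives (a). □

Fix $0<y_1<y_2<c_0<u$ with $f(y_1)>f(y_2)$, and put $c_1=2u-c_0$.

**Lemma 1.** Let Assumptions $\mathcal E$ hold.

(i) There is $\kappa>0$ such that $\mathsf EG_A^c(b)\ge2\kappa D_A(b)$ for all $A$, $b$ and $c\ge c_0$.

(ii) For each $\eta\in(0,u)$ there are $\theta>0$ and events $\Omega_n$, not depending on the design, with $P(\Omega_n^c)\le\theta^{-1}e^{-\theta n}$. On $\Omega_n$ we have $|c_n(b)-u|\le\eta$ for all $b$ with $D_n(b)\le\theta n$.

*Proof.* (i) By symmetry it suffices to consider a shift $s\ge0$. Since $\mathsf E\rho_c(\xi)=\int_0^c2yP(|\xi|>y)\,dy$,

$$\mathsf E[\rho_c(e_1-s)-\rho_c(e_1)]=\int_0^s\!\!\int_0^c2y\,[f(y-t)-f(y+t)]\,dy\,dt .$$

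The integrand is nonnegative. For $t\le t_1=\min\{y_1/2,\,c_0-y_2,\,1\}$, restrict the inner integral to $[y_1/2,c_0]$. It is then at least

$$y_1\left[\int_{y_1/2-t}^{y_1/2+t}f-\int_{c_0-t}^{c_0+t}f\right]\ge2ty_1[f(y_1)-f(y_2)].$$

So (i) holds with $2\kappa=y_1t_1^2[f(y_1)-f(y_2)]$.

(ii) Put $\eta'=\min\{\eta/2,1\}$. As $f$ is monotone and $\alpha>0$, $f$ is positive in a neighbourhood of $u$. Hence $P(|e_1|\le u-\eta')<1-\alpha<P(|e_1|\le u+\eta')$. For small $\theta'>0$, Hoeffding's inequality shows that

$$\#\{i\le n:|e_i|\le u-\eta'\}<h_n-\theta'n,\qquad \#\{i\le n:|e_i|\le u+\eta'\}\ge h_n+\theta'n$$

outside an event of exponentially small probability. If $D_n(b)\le\theta'\eta'^2n$, at most $\theta'n$ indices have $|x_i^{\mathrm T}b|>\eta'$. Then $|c_n(b)-u|\le2\eta'$. It remains to take $\theta$ small enough. □

From now on $\theta$ and $\Omega_n$ correspond to $\eta=u-c_0$, so that the conclusion of (ii) reads $c_n(b)\in[c_0,c_1]$.

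For $z=(z_i)_{i\in A}$ define the seminorm

$$U_A(z)=\sup_{b\in R^p,\,y\in R}\Big|\sum_{i\in A}z_i\big[I\{e_i\le x_i^{\mathrm T}b+y\}-F(x_i^{\mathrm T}b+y)\big]\Big|.$$

Let $W_A$ be the supremum of $U_A\big((x_i^{\mathrm T}v)_{i\in A}\big)$ over $\|v\|_A\le1$. Both quantities are bounded in Lemma A.1. We write $\mathbf 1$ for the vector of ones.

**Lemma 2.** Let Assumptions $\mathcal E$ hold. For all $A$, all $b,w\in R^p$ and all $c\in[c_0,c_1]$,

$$|Z_A^c(b)|\le C\min\{U_A(\mathbf 1),\ W_A\|b\|_A\}, \tag{2}$$

$$|G_A^c(b-w)-G_A^c(b)|\le C\|w\|_A\big(W_A+D_A(b)^{1/2}+\|w\|_A\big). \tag{3}$$

*Proof.* Let $\psi_c(y)=2yI\{-c<y\le c\}$, which is a.e. the derivative of $\rho_c$. Each of $\psi_c$ and $c^2-\rho_c$ has the form $\int I\{y\le a\}\,\nu(da)$, where $\nu$ is a signed measure of total variation at most $C$. For $\rho_c$ this gives the first bound in (2).

With $z_i=x_i^{\mathrm T}w$,

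$$G_A^c(b-w)-G_A^c(b)=\int_0^1\sum_{i\in A}z_i\,\psi_c\big(e_i-x_i^{\mathrm T}(b-\tau w)\big)\,d\tau. \tag{4}$$

By the representation of $\psi_c$, the right-hand side differs from its mean by at most $CU_A(z)\le CW_A\|w\|_A$. Taking $w=b$ gives the second bound in (2).

We have $\mathsf E\psi_c(e_1)=0$ and

$$|\psi_c(e_1-s)-\psi_c(e_1)|\le2|s|+2cI\{\,||e_1|-c|\le|s|\,\}.$$

Moreover, $\psi_c$ is bounded and $f\le f(c_0/2)$ on $[c_0/2,\infty)$. Therefore $|\mathsf E\psi_c(e_1-s)|\le C\min\{|s|,1\}$. The mean of (4) is thus at most $C\sum_{i\in A}|z_i|\,(\min\{|x_i^{\mathrm T}b|,1\}+|z_i|)$ in absolute value. The Cauchy–Schwarz inequality gives (3). □

The next lemma takes the place of the uniform law of large numbers in [16]. Its error term depends neither on $n$ nor on the design.

**Lemma 3.** Let Assumptions $\mathcal E$ hold and put

$$T_n=\sup\{\kappa D_n(b)-G_n^c(b):\ b\in R^p,\ c\in[c_0,c_1]\}.$$

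Then $P(T_n>C(p+t))\le e^{-t}$ for all $t\ge0$.

*Proof.* For $r\ge2p$ let $V(r)$ be the supremum of $|Z_n^c(b)|$ over $D_n(b)\le r$ and $c\in[c_0,c_1]$. Let $V_M(r)$ be the same supremum restricted to $\|b\|\le M$.

Take the random set $J$ of Lemma A.2, independent of the errors, and denote its law by $P'$. With the constant of (2), put

$$\Phi_J=C\big(U_J(\mathbf 1)+10\sqrt r\,W_{J^c}\big).$$

If $V_M(r)>y$, some admissible pair $(b,c)$ has $|Z_n^c(b)|>y$. Apply Lemma A.2 to this $b$, and split $Z_n^c(b)$ into its parts on $J$ and $J^c$. By (2),

$$P'(\#J\le112r,\ \Phi_J>y)\ge e^{-8p}.$$

Fubini's theorem now gives

$$P(V_M(r)>y)\le e^{8p}\max_{\#J\le112r}P(\Phi_J>y).$$

Use Lemma A.1 with $t+9p$ in place of $t$, and let $M\to\infty$. We obtain

$$P\big(V(r)>C\sqrt{r(p+t)}\big)\le e^{-t}. \tag{5}$$

For $j\ge0$, apply (5) with $r=r_j=2^jC'(p+t)$ and with $2^j(p+t)$ in place of $t$. If the constant $C'$ is large enough, then $V(r_j)\le\kappa r_j/2$ for all $j$, except with probability at most $\sum_j\exp\{-2^j(p+t)\}\le e^{-t}$.

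On this event Lemma 1 (i) yields $G_n^c(b)\ge2\kappa D_n(b)-\kappa r_0/2$ if $D_n(b)\le r_0$. It yields $G_n^c(b)\ge\kappa D_n(b)$ if $r_{j-1}<D_n(b)\le r_j$. Hence $T_n\le\kappa r_0/2$. □

**Theorem 1.** Let Assumptions $\mathcal E$ hold. There is $C$, depending only on $f$ and $\{h_n\}$, such that for all $n$, $p$, $x_1,\dots,x_n\in R^p$, $\mathcal K$ and $t\ge0$,

$$P\big(D_n(\hat\beta_n-\beta^0)>C(p+t)\big)\le e^{-t}.$$

In particular, $d_n\min\{\|\hat\beta_n-\beta^0\|^2,1\}\le C(p+t)$ with probability at least $1-e^{-t}$.

*Proof.* On $\Omega_n$ we have $c_n(0)\in[c_0,c_1]$. Assertion 1 with $b'=0$ then gives $\kappa D_n(b_n)\le T_n$.

Take $C\ge1/\theta$. If $C(p+t)\ge n$, the event in question is empty. Otherwise $P(\Omega_n^c)\le\theta^{-1}e^{-t}$, and Lemma 3 bounds its probability by $(1+\theta^{-1})e^{-t}$ for $C$ large enough. The factor is removed by enlarging $C$. The last claim follows from (1). □

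**Remark 2.** The design and the dimension may change with $n$ in Theorem 1. Thus $p/d_n\to0$ implies consistency. If $d_n$ is of order $n$ and $p/n\to0$, the error is $\mathcal O_p(\sqrt{p/n})$. For smooth redescending M-estimators, this rate is obtained in [14] under $p\log n/n\to0$ and further design conditions.

The order $p$ cannot be improved. Let $\mathcal K=R^p$ and $p\le h_n$, let $x_1,\dots,x_p$ be the coordinate vectors, and let all other rows vanish. Then LTS a.s. fits the first $p$ observations exactly, so $D_n(b_n)=\sum_{i\le p}\min\{e_i^2,1\}$.

From now on $p$ and the sequence $\{x_i\}_{i=1}^\infty$ are fixed.

**Theorem 2.** Let Assumptions $\mathcal E$ hold, let $S_n$ be regular for some $n$, and let $\mathcal K$ be as in Definition 1. Then

$$\hat\beta_n\to\beta^0\ \text{ in probability}\qquad\text{if and only if}\qquad\lambda_n\to\infty .$$

*Proof.* Sufficiency follows from Theorem 1 and Assertion 2.

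For necessity, suppose that $b_n\to0$ in probability while $\lambda_n$ stays bounded. By Assertion 2 and the rank condition, there is $v$ such that $z_i=x_i^{\mathrm T}v$ satisfies $\sum_{i=1}^\infty z_i^2=1$.

Choose $i_0$ with $z_{i_0}\neq0$. Choose $\gamma,\pi>0$ with $P(z_{i_0}\psi_u(e_{i_0})\le-4\gamma)\ge2\pi$. The variables $z_i\psi_u(e_i)$ are independent and symmetric, so

$$P\Big(\sum_{i\le m}z_i\psi_u(e_i)\le-4\gamma\Big)\ge\pi\qquad\text{for all }m\ge i_0. \tag{6}$$

Fix $0<\tau\le\min\{\gamma,1\}$ with $\beta^0-\tau v$ in the interior of $\mathcal K$. Put $b'=b_n-\tau v$ and $c=c_n(b')$. By Theorem 1, $D_n(b')=\mathcal O_p(1)$. Lemma 1 (ii), used for every $\eta$, gives $c\to u$ in probability. By Assertion 1,

$$P\big(G_n^c(b')-G_n^c(b_n)\ge0\big)\to1. \tag{7}$$

We split this difference at a fixed index $m\ge i_0$. When $c\in[c_0,c_1]$, (3) bounds the part belonging to $(m,n]$ by

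$$C\tau\Big(\sum_{i>m}z_i^2\Big)^{1/2}\big(W_{(m,n]}+D_n(b_n)^{1/2}+1\big).$$

By Lemma A.1 and Theorem 1, we can fix $m$ so that, for every $n$, this bound is at most $\gamma\tau$ with probability at least $1-\pi/2$.

The part belonging to $i\le m$ converges in probability to

$$\sum_{i\le m}[\rho_u(e_i+\tau z_i)-\rho_u(e_i)]\le\tau\sum_{i\le m}z_i\psi_u(e_i)+\tau^2 .$$

Here we used $\rho_u(y+s)\le\rho_u(y)+s\psi_u(y)+s^2$. By (6), the limit is at most $-3\gamma\tau$ with probability at least $\pi$. So the whole difference is negative with probability at least $\pi/2-o(1)$, which contradicts (7). □

## STRONG CONSISTENCY OF LEAST TRIMMED SQUARES

If $\lambda_n$ grows slowly, the bounds of Theorem 1 cannot be summed over $n$. We need a maximal inequality. The idea is to remove from $b_n$ a component which carries its error on the early observations and is almost invisible on the later ones. Constants may now depend also on $p$ and $\mathcal K$.

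Let $S_m$ be regular and $m\le n$. Let $\mathcal L_n=\{(x_i^{\mathrm T}b)_{i\le n}:b\in R^p\}\subset R^n$, and let $\Pi$ be the orthogonal projection onto $\mathcal L_n$. Let $P^{(m)}$ be the projection which replaces the coordinates after the $m$th by zeros. We call $m$ an *$\varepsilon$-cut for $n$* if

$$\|\Pi P^{(m)}s-P^{(m)}s\|\le\varepsilon\|s\|\qquad\text{for all }s\in\mathcal L_n .$$

The index $n$ is always a cut for itself. Lemma A.3 supplies a set $\mathcal M(m,\varepsilon)$ of at most $(3p^2\varepsilon^{-4})^p$ integers such that every $n\ge m$ has an $\varepsilon$-cut in $\mathcal M(m,\varepsilon)\cap[m,n]$.

**Lemma 4.** Let Assumptions $\mathcal E$ hold, let $\mathcal K$ be compact and let $\lambda_n\to\infty$. There are constants $\gamma,t_0>0$, an a.s. finite random index $m^*$, and events $E_{m,t}$ with $P(E_{m,t}^c)\le e^{-\gamma t}$ for $t\ge t_0$, with the following property. If $m\ge m^*$, $t\ge t_0$ and $E_{m,t}$ occurs, then

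$$D_m(b_n)\le t\qquad\text{for all }n\ge m\text{ with }\log B_n\le\gamma t .$$

*Proof.* Choose $\delta>0$ such that $\beta^0+b\in\mathcal K$ whenever $\|b\|\le\delta$. By Theorem 1 and the Borel–Cantelli lemma, $D_n(b_n)=\mathcal O(\log n)$ a.s. Hence there is an a.s. finite $m^*$ such that for all $n\ge m^*$

$$\lambda_n\ge\delta^{-2},\qquad \Omega_n\text{ occurs},\qquad (D_n(b_n)^{1/2}+1)^2\le\theta n. \tag{8}$$

We need only consider $m$ with $S_m$ regular and $t\ge4$.

*Step 1: the events.* Put $M=\max\{1,\operatorname{diam}\mathcal K\}$. For $j\ge0$ let

$$R_j=Me^{\gamma t}(2^{j+1}t)^{1/2},\qquad \varepsilon_j=\frac{4^{-j}}{tR_j}.$$

Define $\mathcal M_{-1}=\{m\}$ and

$$\mathcal M_j=\{m,\dots,m+j\}\cup\bigcup_{l\in\mathcal M_{j-1}}\mathcal M(l,\varepsilon_j).$$

Then $\log\#\mathcal M_j\le C(j+1)(\gamma t+j+\log t)$, with $C$ independent of $m$ and $\gamma$. Let $E_{m,t}$ be the event that for all $j\ge0$, $l\in\mathcal M_j$ and $l'\in\mathcal M_{j+1}$ with $l'>l$,

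$$T_l\le\kappa2^{j-1}t,\qquad W_l^2\le2^jt,\qquad W_{(l,l']}^2\le2^jt .$$

Here the first two inequalities are required for every $l\in\mathcal M_j$.

By Lemmas 3 and A.1, there is $\gamma_1>0$ such that, for large $t$, each of these inequalities fails with probability at most $\exp(-\gamma_12^jt)$. Choose first $\gamma\le\gamma_1/4$ small and then $t_0$ large. For $t\ge t_0$, the number of inequalities with a given $j$ is then at most $\exp(\gamma_12^{j-1}t)$. Summing over $j$, and enlarging $t_0$ if necessary, we get $P(E_{m,t}^c)\le e^{-\gamma t}$.

*Step 2: a chain of cuts.* Suppose that $m\ge m^*$, that $E_{m,t}$ occurs, and that $D_m(b_n)>t$ for some $n\ge m$ with $\log B_n\le\gamma t$.

Starting from $m_{-1}=m$, choose $m_j\in\mathcal M_j\cap[m_{j-1},n]$ which is an $\varepsilon_j$-cut for $n$. For $j<n-m$ use Lemma A.3, and for $j\ge n-m$ take $m_j=n$.

Let $k\ge0$ be the largest $j$ with $D_{m_j}(b_n)>2^jt$, and fix $J>k$ with $m_J=n$. Write

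$$s=(x_i^{\mathrm T}b_n)_{i\le n},\qquad P_j=P^{(m_j)},\qquad H_j=\Pi P_j .$$

Since $|s_i|\le Me^{\gamma t}$, for $j\ge k$ we have

$$D_{m_{j+1}}(b_n)\le2^{j+1}t,\qquad \|P_{j+1}s\|\le R_j. \tag{9}$$

*Step 3: the component to be removed.* Put $v_J=s$ and $v_j=H_jv_{j+1}$ for $j=J-1,\dots,k$. Let $\Delta_j=\|v_j-P_js\|$, so that $\Delta_J=0$. We have

$$v_j-P_js=(H_j-P_j)v_{j+1}+P_j(v_{j+1}-P_{j+1}s).$$

The cut property and (9) give $\Delta_j\le\varepsilon_jR_j+(1+\varepsilon_j)\Delta_{j+1}$. As $\prod_j(1+\varepsilon_j)<2$,

$$\Delta_k\le\tfrac83\,4^{-k}/t<1,\qquad \|v_k\|\le2R_k .$$

Now put $w_k=v_k$ and $w_l=H_lw_{l-1}$ for $l=k+1,\dots,J$. The operators $H_l$ are contractions, so

$$w_l=P_lw_{l-1}+\xi_l,\qquad \|\xi_l\|\le2R_k\varepsilon_l\le2\cdot4^{-l}/t .$$

At the $l$th step, each of $\|w_l-P_ks\|$ and $\|(I-P_j)w_l\|$ therefore increases by at most $\|\xi_l\|$. In addition, $\|(I-P_j)w_j\|\le\|\xi_j\|$ for $j>k$. Summation yields

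$$\|w_J-P_ks\|\le4^{1-k}/t,\qquad \|(I-P_j)w_J\|\le4^{1-j}/t\quad(k\le j\le J). \tag{10}$$

For $j=k$, the second bound follows from the first.

*Step 4: comparison.* Write $w_J=(x_i^{\mathrm T}w)_{i\le n}$ and put $b'=b_n-w$. By (10),

$$\|b'\|_{m_k}\le4^{1-k}/t\le1,\qquad D_n(b')^{1/2}\le D_n(b_n)^{1/2}+1 .$$

By (8), $\beta^0+b'\in\mathcal K$ and $c=c_n(b')\in[c_0,c_1]$.

On the first $m_k$ observations,

$$G_{m_k}^c(b_n)\ge\kappa D_{m_k}(b_n)-T_{m_k}\ge\kappa t/2 .$$

Inequality (3), applied at the point $0$, gives $|G_{m_k}^c(b')|\le Ct^{-1/2}$. On $A=(m_j,m_{j+1}]$ with $k\le j<J$, inequalities (3), (9) and (10) give

$$|G_A^c(b')-G_A^c(b_n)|\le C4^{-j}t^{-1}(2^jt)^{1/2}\le C2^{-j}t^{-1/2}.$$

Altogether $G_n^c(b_n)-G_n^c(b')\ge\kappa t/2-Ct^{-1/2}$. This is positive if $t_0$ is large enough, contrary to Assertion 1. □

**Theorem 3.** Let Assumptions $\mathcal E$ hold and let $\lambda_n\to\infty$.

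(i) For every $\mathcal K$ in Definition 1,

$$\min\{\|\hat\beta_n-\beta^0\|^2,1\}=\mathcal O\Big(\frac{\log n}{d_n}\Big)\quad\text{a.s.}$$

(ii) If $\mathcal K$ is compact, then

$$\min\{\|\hat\beta_n-\beta^0\|^2,1\}=\mathcal O\Big(\frac{\log B_n+\log\log d_n}{d_n}\Big)\quad\text{a.s.}$$

*Proof.* Part (i) follows from Theorem 1 with $t=2\log n$ and the Borel–Cantelli lemma.

For (ii), let $m(q)$ be the first $m$ with $d_m\ge2^q$. The sum of $e^{-\gamma t}$ over all integers $q\ge2$ and $t\ge2\gamma^{-1}\log q$ is finite. Hence, almost surely, for all large $q$ we have $m(q)\ge m^*$, and $E_{m(q),t}$ occurs for all these $t$.

Given a large $n$, choose $q$ with $2^q\le d_n<2^{q+1}$ and put $t=\lceil\gamma^{-1}(2\log q+\log B_n)\rceil$. By (1) and Lemma 4,

$$2^q\min\{\|b_n\|^2,1\}\le D_{m(q)}(b_n)\le t .$$

This proves (ii). □

**Corollary 1.** Let Assumptions $\mathcal E$ hold, let $\mathcal K$ be compact, let $\sup_i\|x_i\|<\infty$, and let $S_n$ be regular for some $n$. Then weak consistency, strong consistency and $\lambda_n\to\infty$ are equivalent. In that case

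$$\|\hat\beta_n-\beta^0\|=\mathcal O\Big(\sqrt{\lambda_n^{-1}\log\log\lambda_n}\Big)\quad\text{a.s.}$$

*Proof.* By (1), $d_n$ and $\lambda_n$ are of the same order. Apply Theorems 2 and 3 (ii). □

**Corollary 2.** Let Assumptions $\mathcal E$ hold and let $S_n/n\to Q$, where $Q$ is regular. Then $\hat\beta_n\to\beta^0$ a.s., both for compact $\mathcal K$ and for $\mathcal K=R^p$.

*Proof.* We have $\|x_n\|^2=\operatorname{tr}S_n-\operatorname{tr}S_{n-1}=o(n)$, so $B_n^2=o(n)$. Also $(S_{2m}-S_m)/m\to Q$. Hence

$$\min_{\|v\|=1}D_{(m,2m]}(v)\ge\frac{\lambda_{\min}(S_{2m}-S_m)}{B_{2m}^2}\to\infty .$$

Summing over $m=1,2,4,\dots$ gives $d_n/\log n\to\infty$, and Theorem 3 (i) applies. □

**Remark 3.** Corollary 2 contains Theorem 1 of [16]. It was suggested there that convergence of $S_n/n$ might not suffice for LTS, and Assumptions $\mathcal C$ were added for this reason. The corollary shows that they are not needed.

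It remains to show that the restrictions in Theorem 3 have a cause. Rare groups of errors can draw the estimator far enough to make it trim the earlier observations.

Take $\beta^0=0$. Put $a=c_0/2$ and $\pi=P(a\le e_1\le1.1a)>0$. Fix an integer $C_*$ with

$$0.12\,a^2C_*>c_1^2+2c_1(1+a).$$

Call a group of observations *lucky* if all its errors lie in $[a,1.1a]$.

A *run* with parameters $\sigma,\Lambda>0$, placed after $N$ observations, consists of $J=2\lceil N\pi^{-L}\rceil$ consecutive windows of $L=C_*N$ rows each. All rows of the $j$th window equal $(0,\dots,0,\sigma\Lambda^j)^{\mathrm T}$. With probability at least $1-e^{-N}$, some window with $j>J/2$ is lucky.

**Lemma 5.** Let Assumptions $\mathcal E$ hold, let $N$ be sufficiently large and let $\Lambda\ge(JL)^2$. Suppose that $|e_i|+c_1\le\Lambda^{1/2}$ throughout the run, and that a window $j>J/2$ is lucky and ends at $n$. Suppose also that $\Omega_n$ occurs and that $b'=(0,\dots,0,a\sigma^{-1}\Lambda^{-j})^{\mathrm T}\in\mathcal K$. Then the last coordinate $\eta$ of $b_n$ satisfies

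$$\Lambda^{-J-1/2}<\sigma|\eta|<\Lambda^{-1/2}. \tag{11}$$

*Proof.* We have $D_n(b')\le N+L+a^2$ and $n\ge NL$. So $c=c_n(b')\in[c_0,c_1]$ for large $N$.

Let $\ell(b)=\sum_{i\le n}\rho_c(e_i-x_i^{\mathrm T}b)$, and let $\ell_0$ be the sum of $\rho_c(e_i)$ over the windows $1,\dots,j-1$. On those windows the numbers $|x_i^{\mathrm T}b'|$ add up to at most $a$. Since $\rho_c$ is $2c_1$-Lipschitz,

$$\ell(b')\le Nc_1^2+\ell_0+2c_1a+0.01a^2L .$$

If $\sigma|\eta|\le\Lambda^{-J-1/2}$, the numbers $|x_i^{\mathrm T}b_n|$ add up to at most $1$ over the run. If $\sigma|\eta|\ge\Lambda^{-1/2}$, each term of $\ell(b_n)$ belonging to the run equals $c^2$. In both cases

$$\ell(b_n)\ge\ell_0+a^2L-2c_1>\ell(b'),$$

contrary to Assertion 1. □

**Theorem 4.** Let $f$ and $\{h_n\}$ satisfy Assumptions $\mathcal E$, and let $\beta^0=0$.

(i) For $p=1$ and $\mathcal K=R$, there is a design with $0<x_i\le1$ and $\liminf d_n/\log n>0$ such that $\limsup|\hat\beta_n|=\infty$ a.s.

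(ii) For $p=2$ and $\mathcal K=[-1,1]^2$, there is a design with $\lambda_n\to\infty$ such that $\limsup\|\hat\beta_n\|\ge1/2$ a.s.

*Proof.* Both designs are built in stages.

(i) Start with $x_1=1$. A stage which begins after $N_0$ observations consists of $N_0$ rows equal to $1$, followed by a run with $N=2N_0$ and $\sigma=\Lambda^{-J-1}$. Choose $\Lambda\ge(JL)^2$ so large that the bound on the errors in Lemma 5 holds with probability at least $1-e^{-N}$.

By the Borel–Cantelli lemma and (11), almost surely every sufficiently late stage contains an $n$ with $|b_n|>\Lambda^{1/2}\ge N$. The stage ends before $e^{CN_0}$. Hence $d_n\ge N_0$ and $n\le2e^{CN_0}$ from the beginning of its run to the beginning of the next run. This gives $\liminf d_n/\log n>0$.

(ii) Every stage opens with the rows $(1,0)^{\mathrm T}$ and $(0,1)^{\mathrm T}$, which ensures $\lambda_n\to\infty$. Let $N_0$ be the number of observations at that point, and put $L_0=C_*N_0$.

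There follow $k^*=\lceil N_0\pi^{-L_0}\rceil$ rounds. Round $k$ consists of a *probe* of $L_0$ rows $(a,\sigma_k)^{\mathrm T}$ and then a run with parameters $\sigma_k,\Lambda$. The sizes $J_k,L_k$ of this run do not depend on the parameters. Put

$$\sigma_{k^*}=1,\qquad \sigma_{k-1}=\sigma_k\Lambda^{J_k+1}.$$

Take $\Lambda$ larger than $a$, $100/a^2$ and all $(J_kL_k)^2$. Take it also so large that $|e_i|+a+c_1\le\Lambda^{1/2}$ throughout the stage with probability at least $1-e^{-N_0}$.

With probability at least $1-2e^{-N_0}$, there is a lucky probe, and the run following the first such probe has a lucky window in its second half. Almost surely, all this happens in every sufficiently late stage. Let $k$ be the round in question, let $n$ be the end of the lucky window, and write $b_n=(\xi,\eta)^{\mathrm T}$. By (11),

$$\sigma_k|\eta|<0.1a,\qquad \sigma_{k'}|\eta|>\Lambda^{1/2}\quad\text{for }k'<k .$$

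Suppose that $|\xi|\le1/2$, and put $b'=(1,\eta)^{\mathrm T}\in\mathcal K$. At most $n/N_0$ of the first $n$ rows precede the run, so

$$D_n(b')\le D_n(b_n)+n/N_0=o(n)\quad\text{a.s.}$$

Thus $c=c_n(b')\in[c_0,c_1]$ in late stages. Passing from $b_n$ to $b'$ changes $G_n^c$ as follows.

- The runs of this stage are unaffected.
- The earlier probes of this stage cannot contribute more, since their losses already equal $c^2$.
- The first $N_0$ observations add at most $N_0c_1^2$.
- On the lucky probe, the absolute residuals fall from at least $0.4a$ to at most $0.2a$. This saves at least $0.12a^2L_0>N_0c_1^2$.

So $G_n^c(b')<G_n^c(b_n)$, contrary to Assertion 1. Therefore $|\xi|>1/2$. □

**Remark 4.** In both examples the estimator is weakly consistent, by Theorem 2. The first shows that, for $\mathcal K=R^p$, the sufficient condition $d_n/\log n\to\infty$ cannot be relaxed to $\liminf d_n/\log n>0$. The second shows that some restriction on the growth of the regressors is needed even for compact $\mathcal K$. We do not know whether $\log B_n=o(d_n)$ is the weakest such restriction.

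## APPENDIX

**Lemma A.1.** Let the $e_i$ be i.i.d. with a continuous distribution function $F$. There is an absolute constant $C$ such that for all $A$, $z$ and $t\ge0$,

$$P\big(U_A(z)>C\|z\|\sqrt{p+t}\big)\le e^{-t},\qquad P\big(W_A>C\sqrt{p+t}\big)\le e^{-t}.$$

*Proof.* The supremum in $U_A$ may be taken over rational $(b,y)$, so it is measurable. Let $\|z\|=1$.

By symmetrization ([15], Section 2.3), $\mathsf EU_A(z)$ is at most twice the expected supremum of

$$\Big|\sum_{i\in A}\epsilon_iz_iI\{e_i\le x_i^{\mathrm T}b+y\}\Big|,$$

where the $\epsilon_i$ are independent random signs. Given the errors, the index sets which appear here are traces of half-spaces of $R^{p+1}$. They form a class of VC dimension at most $p+2$. Its $\varepsilon$-covering number in $L_2(\mu)$ is at most $(2/\varepsilon)^{Cp}$ for every probability measure $\mu$ and $\varepsilon\in(0,1)$ ([15], Theorem 2.6.4). Take $\mu(\{i\})=z_i^2$. Dudley's entropy bound ([15], Corollary 2.2.8) gives $\mathsf EU_A(z)\le C\sqrt p$.

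Changing $e_i$ changes $U_A(z)$ by at most $|z_i|$. The bounded differences inequality [11] gives $P(U_A(z)>\mathsf EU_A(z)+y)\le e^{-2y^2}$, which proves the first claim.

Finally, $U_A$ is a seminorm. So $W_A$ is at most twice its maximum over a $\frac12$-net of the unit ball of $\{(x_i^{\mathrm T}v)_{i\in A}:v\in R^p\}$. Such a net can be chosen with at most $5^p$ points. A union bound proves the second claim. □

**Lemma A.2.** Let $x_1,\dots,x_n\in R^p$, $r\ge2p$ and $0<M<\infty$. There is a random set $J\subset\{1,\dots,n\}$ such that for every $b$ with $\|b\|\le M$ and $D_n(b)\le r$,

$$P'\big(\#J\le112r,\ \ \|b\|_{J^c}^2\le100r\big)\ge e^{-8p}.$$

**Remark A.1.** The separation of large and small coordinates for a truncated loss is used by Clarkson, Wang and Woodruff [5]. The bound on the leverage scores below is a variant of the argument of Cohen et al. [6]. Asking a random sample to miss a small set is a device of Clarkson and Shor [4].

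*Proof.* Put $q=p/r\le1/2$. Let $\mathcal S$ contain each index independently with probability $q$, and define

$$\Gamma=M^{-2}I+\sum_{i\in\mathcal S}x_ix_i^{\mathrm T},\qquad \ell_i=x_i^{\mathrm T}\Gamma^{-1}x_i .$$

Given $\mathcal S$, draw $\zeta\sim N(0,\Gamma^{-1})$ and put

$$J=\{i:\ \ell_i>1\ \text{ or }\ |x_i^{\mathrm T}\zeta|>1\}.$$

Fix $b$, write $s_i=x_i^{\mathrm T}b$, and let $A=\{i:|s_i|>1\}$. Then $\#A\le r$, so $\mathcal S$ misses $A$ with probability at least $(1-q)^r\ge e^{-2p}$. We condition on this event. Then $\mathsf E\,b^{\mathrm T}\Gamma b\le1+qr\le2p$.

For $i\notin A$, let $\ell_i^-\ge\ell_i$ be the score computed with $i$ deleted from $\mathcal S$. It is independent of the event $\{i\in\mathcal S\}$. On that event,

$$\ell_i=\frac{\ell_i^-}{1+\ell_i^-}\ge\tfrac12\min\{\ell_i^-,1\}.$$

Since $\sum_{i\in\mathcal S}\ell_i\le p$, it follows that $\frac q2\sum_{i\notin A}\mathsf E\min\{\ell_i,1\}\le p$. Hence $\mathsf E\sum_{i\le n}\min\{\ell_i,1\}\le3r$. By Markov's inequality, with conditional probability at least $1/2$,

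$$b^{\mathrm T}\Gamma b\le8p,\qquad \sum_{i\le n}\min\{\ell_i,1\}\le12r .$$

Fix such an $\mathcal S$. The symmetric set

$$\mathcal V=\Big\{v:\ \sum_{i:\,\ell_i\le1}(x_i^{\mathrm T}v)^2\le24r\Big\}$$

contains $\zeta$ with probability at least $1/2$. Shifting the Gaussian density and using the symmetry, we get

$$P'(\zeta-b\in\mathcal V\mid\mathcal S)=e^{-b^{\mathrm T}\Gamma b/2}\,\mathsf E\big[I\{\zeta\in\mathcal V\}\cosh(b^{\mathrm T}\Gamma\zeta)\mid\mathcal S\big]\ge\tfrac12e^{-4p}.$$

Suppose that $v=\zeta-b\in\mathcal V$. An index in $J$ has $\ell_i>1$, or $|s_i|>1/2$, or both $\ell_i\le1$ and $|x_i^{\mathrm T}v|>1/2$. So $\#J\le12r+4r+96r$.

For $i\notin J$, either $|s_i|\le2$ or $|s_i|\le2|x_i^{\mathrm T}v|$. So $\|b\|_{J^c}^2\le4r+96r$. The total probability is at least $\frac14e^{-6p}\ge e^{-8p}$. □

**Lemma A.3.** Let $S_m$ be regular and $0<\varepsilon<1$. There is a set $\mathcal M(m,\varepsilon)$ of at most $(3p^2\varepsilon^{-4})^p$ integers, none smaller than $m$, such that every $n\ge m$ has an $\varepsilon$-cut in $\mathcal M(m,\varepsilon)\cap[m,n]$.

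*Proof.* Put $\tau=\varepsilon^2$. Let $\mu_1(m,n)\le\dots\le\mu_p(m,n)$ be the eigenvalues of $S_m^{-1}(S_n-S_m)$.

The operator $H=\Pi P^{(m)}$ is self-adjoint on $\mathcal L_n$. In the coordinates $b$ it has the matrix $S_n^{-1}S_m$, with eigenvalues $1/(1+\mu_j)$. Moreover,

$$\|Hs-P^{(m)}s\|^2=s^{\mathrm T}(H-H^2)s,\qquad \frac{\mu}{(1+\mu)^2}\le\min\{\mu,1/\mu\}.$$

So $m$ is an $\varepsilon$-cut for $n$ if no eigenvalue $\mu_j(m,n)$ lies in $(\tau,1/\tau]$.

Otherwise, let $j$ be the number of eigenvalues not exceeding $1/\tau$. Fewer than $j$ eigenvalues are at most $\tau$. For $l\ge m$ put

$$\varphi_j(l)=\mu_1(m,l)+\dots+\mu_j(m,l).$$

By Ky Fan's principle, $\varphi_j(l)$ is the minimum of $\sum_{i\le j}\|v_i\|_{(m,l]}^2$ over all systems $v_1,\dots,v_j$ which are orthonormal for $\|\cdot\|_m$.

Let $k=\lfloor\varphi_j(n)/\tau\rfloor\le p/\tau^2$, and let $m'$ be the first $l\ge m$ with $\varphi_j(l)\ge k\tau$. Then $m'\le n$, and $m'$ is determined by $(m,j,k)$ alone. A system which is optimal for $n$ satisfies

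$$\sum_{i\le j}\|v_i\|_{(m',n]}^2\le\varphi_j(n)-\varphi_j(m')<\tau .$$

On its span, therefore, $\|v\|_{(m',n]}^2\le\tau\|v\|_m^2\le\tau\|v\|_{m'}^2$. By the Courant–Fischer theorem, $\mu_j(m',n)\le\tau$.

Thus replacing $m$ by $m'$ strictly increases the number of eigenvalues which are at most $\tau$. After at most $p$ such steps we reach a cut. Each step involves one of at most $2p^2/\tau^2$ pairs $(j,k)$. Hence, as $n$ varies, at most $(1+2p^2/\tau^2)^p\le(3p^2\varepsilon^{-4})^p$ indices can be reached. □
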